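# Dynamic Binary MRFs and Undirected Minimum s–t Cuts: Factor 1+ε in m^δ Time per Unit Change

Claude

*Autonomous unpublished manuscript*

**Abstract:** Warm-started graph-cut methods such as Fast-PD need few augmenting paths when an MRF changes slightly, but a single path can still cost as much as the whole graph. This report ties the running time itself to the size of the change. Consider binary MRFs with nonnegative integer potentials, symmetric attractive pairwise terms and total weight at most $m$. For any fixed $\varepsilon,\delta>0$, a $(1+\varepsilon)$-approximate MAP labeling can be maintained implicitly in $O(m^\delta)$ expected amortized time per unit increase or decrease of a potential. Equivalently, a $(1+\varepsilon)$-approximate minimum $s$–$t$ cut of an undirected unit-capacity multigraph can be maintained in this time under both insertions and deletions. The algorithm is correct with high probability when the changes do not depend on its random choices. The result extends to multi-label MRFs with linear distance and convex singleton potentials.

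**Key-words:** Dynamic Markov Random Fields, Graph Cuts, Maximum Flow, Vertex Sparsification

## 1 Introduction

A binary MRF assigns to each labeling $x\in\{0,1\}^{\mathcal V}$ the energy

$$\sum_{p}\mathfrak c_p(x_p)+\sum_{pq}w_{pq}\,|x_p-x_q|. \tag{1}$$

We take all $\mathfrak c_p(a)$ and $w_{pq}$ to be nonnegative integers and call their sum the *total weight*. A *unit change* raises or lowers one of them by 1.

In video, consecutive MRFs are often close. Kohli and Torr [20] exploit this by reusing flows. Komodakis, Tziritas and Paragios [21] extend the idea to many labels with Fast-PD, and relate the number of augmentations to the primal-dual gap. Neither argument gives sublinear time for a small change, and two questions remain:

- Can the work per frame be nearly proportional to the change, on every graph?
- Can this be achieved with an arbitrarily small relative loss in energy?

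For the energies (1), both answers are yes.

**Theorem 1.** *Fix $\varepsilon,\delta>0$. Let an MRF (1) have at most $m$ nodes and total weight at most $m$ at all times. Let it undergo unit changes that are revealed online and do not depend on the algorithm's random choices. A randomized algorithm with expected preprocessing time $O(m^{1+\delta})$ and expected amortized time $O(m^\delta)$ per change maintains a number $V$ and an implicit labeling $x$ such that:*

1. *the energy of $x$ is always at most $V$;*
2. *at each fixed time, with probability at least $1-m^{-10}$, $V$ is at most $1+\varepsilon$ times the minimum energy;*
3. *any label $x_p$ can be read in $O(\log m)$ time.*

**Relation to dynamic flows:** Theorem 1 maintains the value of an undirected unit-capacity maximum flow within $1+\varepsilon$. That accuracy was known in subpolynomial update time when edges are only inserted [4] or only deleted [5]. With both operations, known factors include $n^{o(1)}$ in $n^{o(1)}$ time [13] and a polylogarithm in $n^\delta$ time [12]. Exact answers in $n^{o(1)}$ time were known for cuts of size $(\log n)^{o(1)}$ [19]. These three results allow arbitrary query pairs, whereas our $s,t$ are fixed. To our knowledge, factor $1+\varepsilon$ in time $m^\delta$ was open.

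**Main idea:** Contracting clusters of a graph generally loses at least a constant factor. We solve each cluster exactly, and restrict only its boundary to a constant number of *portals*, as Arora [1] did in Euclidean space. An arbitrary graph admits this because, at a random scale from a polynomial range, most balls grow by only a constant factor. A flow inside each cluster certifies that its stored solutions remain adequate. As in Fast-PD, this dual solution is carried over and repaired.

**Borrowed ingredients:** Recursion on smaller graphs follows [7], and the batching of updates follows [19]. Merging vertices that no stored cut separates is from [17]. Multiplicative weights over decompositions are from Räcke [22], with the path updates of [11]. The flow repair adapts the trimming of [23].

Sec. 2 fixes notation and recalls three tools. Sec. 3 compresses a single MRF, and sec. 4 repairs the compressed MRF after a batch of changes. Sec. 5 proves Theorem 1, and sec. 6 concludes. Appendices A and B contain the two technical proofs.

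## 2 Graph cuts and known tools

Add vertices $s,t$ with fixed labels $0,1$. Join $p$ to $s$ by $\mathfrak c_p(1)$ parallel edges, to $t$ by $\mathfrak c_p(0)$ edges, and to $q$ by $w_{pq}$ edges. The energy is then $\mathrm{cut}_G(x)$, the number of edges whose ends have different labels. Its minimum is $\mathrm{opt}(G)$. A unit change inserts or deletes one edge.

Loops are discarded. Vertices are never deleted, but isolated vertices are not enumerated.

Set
$$h=\max(8,\lceil 8/\delta\rceil),\qquad K=\lceil m^{1/h}\rceil .$$
We assume that $\varepsilon\le1/4$ and that $m$ is large. Constants may depend on $\varepsilon$ and $h$, and $\tilde O$ also hides a constant power of $\log m$. Every graph below has $O(m)$ edges.

**Minimum cuts** [3]. An exact minimum $s$–$t$ cut in a graph with $M$ edges can be found deterministically in time $M^{1+o(1)}$.

**Dynamic distances** [16]. For every fixed $\gamma>0$ there are a constant $a$ and a deterministic data structure for $n$-vertex undirected graphs with polynomially bounded positive integer lengths, with the following guarantees. Initialization takes $O(n^\gamma)$ time per vertex and edge, and an edge update takes $O(n^\gamma)$ time. In $O(n^\gamma)$ time it returns an estimate between $\mathrm{dist}(u,v)$ and $a\,\mathrm{dist}(u,v)$. On request it returns a $u$–$v$ walk of length at most $a\,\mathrm{dist}(u,v)$, in $O(n^\gamma)$ time per edge. We use $\gamma=1/h$.

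**Random partitions** [6, 10]. Given a metric and a scale $\rho$, choose $\beta\in[\rho,2\rho]$ uniformly and order the points randomly. Assign each point to the first point within distance $\beta$ of it. The resulting cells have diameter at most $4\rho$. Writing $B(u,r)$ for the closed ball,

$$\Pr[u,v\text{ separated}]=O\!\left(\frac{\mathrm{dist}(u,v)}{\rho}\right)\left(1+\ln\frac{|B(u,4\rho)|}{|B(u,\rho/2)|}\right). \tag{2}$$

## 3 Compression of a single MRF

Let $G$ have $M\ge1$ edges. We construct a smaller graph $H$. A graph without edges is left as it is.

### 3.1 Portal partitions

In each component take a closed walk that traverses every edge once in each direction. *Mark* the edges at positions $K,2K,\dots$ of the walk. At most $k=\lceil2M/K\rceil$ edges are marked.

Given a partition of the non-isolated vertices into *parts*, let $Z$ consist of the marked edges and the edges between parts. Each end of an edge in $Z$ is a *port*. A *portal partition* also groups the ports of each part into *bundles*.

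Put $\alpha=1/(4(h+1))$. On every bundle, of size $n$ say, place a $\Delta$-regular multigraph whose edges we call *links*. We require that every set $S$ of its ports have at least

$$(1-\alpha/2)\,\Delta\,|S|\,(1-|S|/n) \tag{3}$$

outgoing links. A constant power of a standard constant-degree expander has this property, with $\Delta$ depending only on $h$. Its loops count toward the degree and are otherwise ignored.

**Theorem 2.** *There is a constant $N$ with the following property. In expected time $\tilde O(K^5M)$ one can draw a portal partition, declare some links failed, and join the ends of every other link by a path in $G$, so that:*

- *(a) each part has at most $N$ bundles;*
- *(b) $|Z|=O(k\sqrt K)$;*
- *(c) the expected number of failed links is $\tilde O(M/K^2)$;*
- *(d) each edge of $G$ lies on at most $\varepsilon/16$ paths in expectation.*

The proof is in appendix A.

### 3.2 The compressed graph

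Create a new vertex, called a *hub*, for each bundle. Replace each edge $uv\in Z$ by the path that goes from $u$ through the hubs of its two ports to $v$. Call the result $\hat G$.

For a part $R$, let $G_R$ consist of the edges inside $R$ that are not in $Z$, together with the edges from $R$ to its hubs. The *poles* of $R$ are its hubs and whichever of $s,t$ it contains. Its *interior* is $R^\circ=R\setminus\{s,t\}$. The graphs $G_R$ are edge-disjoint. They always refer to the moment of construction, as do degrees and volumes (sums of degrees). Write $\partial_RS$ for the edges of $G_R$ that leave $S$.

A *pattern* $A$ is a labeling of the hubs of $R$. For each of the at most $2^N$ patterns, compute an optimal extension $X_A$ to $G_R$, with $s,t$ keeping their labels. Store its cut edges and their number $\mathrm{val}(A)$. Two vertices of $G_R$ belong to the same *class* if all the $X_A$ agree on them. Distinct poles lie in distinct classes.

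The graph $H$ is obtained from $\hat G$ by merging each class into one vertex. An edge of $G_R$ survives only if some $X_A$ cuts it. An optimal labeling of $G$ extends every pattern at an extra cost of at most one per port. Hence

$$|E(H)|\le |Z|+2^N\big(\mathrm{opt}(G)+2|Z|\big). \tag{4}$$

The marks will make repairs local, through the following property.

**Lemma 1.** *An unmarked component of $G$ has volume less than $K$. If $S\subseteq R^\circ$ contains no whole unmarked component, then $\mathrm{vol}(S)\le2K|\partial_RS|$.*

*Proof.* The volume of a component is the length of its closed walk, which gives the first claim. Exactly $\mathrm{vol}(S)$ steps of the walks start in $S$. Charge each to the first step, at or after it, that leaves $S$ or uses a marked edge. A step receives at most $2K$ charges. The charged steps correspond to distinct edges of $\partial_RS$. □

## 4 Repair of a compressed MRF

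We now let $G$ receive up to $h$ batches of changes, each reduced to its net effect. An inserted edge is *fresh* if both its ends are vertices created in the same batch. All other insertions and deletions are *plain*.

Vertices outside all parts pass unchanged into $H$, and so do fresh edges. The failed links of Theorem 2 are handled as one extra batch at the end of the construction. Batches are therefore numbered $1,\dots,h+1$.

```
1: add inserted edges to Ĝ; remove the paths of deleted edges
2: kill ports with too many dead links and bypass their hubs   (4.1)
3: for each part affected by lines 1-2:
4:     declare its cheap patterns light                        (4.2)
5:     restore its flow, removing vertices where necessary     (Theorem 3)
6:     give each removed vertex its own new vertex in H
```
*Fig. 1: Processing of one batch.*

### 4.1 Repair of the bundles

A link is *dead* if it failed, if its path contains a deleted edge, or if one of its ports has been killed. During batch $i$, repeatedly kill any port with more than $i\alpha\Delta$ dead links. If the edge of a killed port still exists, its path in $\hat G$ is shortened to skip that port's visit to the hub. This makes $O(1)$ changes to $\hat G$.

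**Lemma 2.** *If $b$ links fail or lose their paths in a batch, then $O(b)$ ports are killed. Afterwards, every set $S$ of at most half the live ports of a bundle has at least $|S|/8$ outgoing live links.*

*Proof.* Consider one bundle, of size $n$, with $b\ge1$. Let $P$ be an initial segment of the ports killed in this batch, with $|P|\le\alpha n/2$. Each port of $P$ lost more than $\alpha\Delta$ links in this batch before it was killed. Each such link is one of the $b$ links or leads to an earlier port of $P$.

By (3), at most $\alpha\Delta|P|/2$ links lie inside $P$. Thus $\alpha\Delta|P|\le2b+\alpha\Delta|P|/2$, so $|P|=O(b)$. If more than $\alpha n/2$ ports are killed, apply this with $|P|=\lfloor\alpha n/2\rfloor$ to get $n=O(b)$.

For the second claim, a live port has at most $\Delta/4$ dead links. Subtract $\Delta|S|/4$ from (3). □

### 4.2 Repair of the parts

Let $b_R$ count the changes to $\hat G$ in this batch that delete an edge of $G_R$ or insert an edge with an end in $R^\circ$. If $b_R>0$, every pattern with

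$$\mathrm{val}(A)\le(h+1)\,b_R/\varepsilon \tag{5}$$

is declared *light*, permanently. The cuts of these patterns contain $O(b_R)$ edges in total.

Each part maintains three objects:

- The set $I\subseteq R^\circ$ of vertices still merged with their classes. Initially $I=R^\circ$.
- The set $\mathcal O$ of *ordinary* edges. These are the edges of $G_R$ that still exist, have both ends among $I$ and the poles, and are cut by no $X_A$ with $A$ light.
- A charge $\sigma(v)$ for $v\in I$, initially 0. It grows by 1 whenever an edge at $v$ is inserted or ceases to be ordinary.

Write $\partial_{\mathcal O}S$ for the ordinary edges leaving $S$. For $S\subseteq I$, the definitions give

$$|\partial_RS|\le|\partial_{\mathcal O}S|+\sigma(S). \tag{6}$$

Put $L=4(h+1)\lceil\log_2m\rceil$ and $q=\lceil2KL/\varepsilon\rceil$. Each part also keeps a counter $j\le L$ and an integer flow $f$ on $\mathcal O$, both initially zero. With $\mathrm{out}(v)$ the net outflow at $v$, the invariant is

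$$|f_e|\le q+2Kj\quad(e\in\mathcal O),\qquad q\,\sigma(v)\le \mathrm{out}(v)+j\deg(v)\quad(v\in I). \tag{7}$$

In words, the charges are routed to the poles, apart from a small amount absorbed on the way.

**Theorem 3.** *Suppose that (7) holds, and then $b=O(m)$ edges are inserted or cease to be ordinary. In time $\tilde O(K^3b)$ one can restore (7), raising $j$ by at most $4\lceil\log_2m\rceil$ and removing sets $U_1,U_2,\dots$ from $I$. Measured at their times of removal, these sets satisfy*
$$\sum_i\mathrm{vol}(U_i)=\tilde O(Kb),\qquad \sum_i\big(|\partial_{\mathcal O}U_i|+\sigma(U_i)\big)=\tilde O(b).$$

The proof is in appendix B. The second bound has no factor $K$, which is what allows the compression to be iterated.

**Lemma 3.** *Under (7), every $S\subseteq I$ satisfies $\sigma(S)\le(1+4\varepsilon)|\partial_{\mathcal O}S|$.*

*Proof.* A whole unmarked component $C\subseteq S$ has no outgoing ordinary edge, so (7) gives $q\sigma(C)\le LK<q$. Hence $\sigma(C)=0$, and we may drop $C$ from $S$. Now sum (7) over $S$ and apply Lemma 1 and (6):
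$$\sigma(S)\le(1+\varepsilon)|\partial_{\mathcal O}S|+\varepsilon\big(|\partial_{\mathcal O}S|+\sigma(S)\big).$$
Rearranging, with $\varepsilon\le1/4$, proves the claim. □

### 4.3 Speed and optimality of one stage

We call the structure above a *stage*, with input $G$ and output $H$. At all times $H$ has at most three times as many edges as $G$.

**Theorem 4.** *Let $G$ have $M$ edges initially and receive at most $h$ batches, all independent of the stage's random choices.*

- *(a) Construction takes expected time $\tilde O(K^5M)$. It leaves $H$ with $O(M/\sqrt K+\sqrt K+\mathrm{opt}(G))$ edges in expectation.*
- *(b) A batch of $b$ plain changes and $b'$ fresh edges takes expected time $\tilde O(K^3b+b')$. In expectation, it causes $\tilde O(b)$ plain changes and $b'+\tilde O(Kb)$ fresh edges in $H$.*
- *(c) After construction and after each batch, every labeling of $H$ lifts to a labeling of $G$ of no greater cost, and $\mathbb E\,\mathrm{opt}(H)\le(1+6\varepsilon)\,\mathrm{opt}(G)$.*

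*Proof.* **(b)** By Theorem 2(d), the deletions destroy $O(b)$ paths in expectation. We find them from a list stored with each edge. By Lemma 2, $\hat G$ undergoes $O(b)$ plain changes in expectation. Rule (5) multiplies this by a constant, and Theorem 3 then applies in each affected part.

Removing a set $U$ from $I$ affects $H$ in three ways:

- Edges with exactly one end in $U$ are reattached. There are at most $|\partial_{\mathcal O}U|+\sigma(U)$ of them.
- Edges inside $U$ are inserted as fresh edges. There are at most $\mathrm{vol}(U)+\sigma(U)$ of them.
- The old copies of edges inside $U$ are deleted. Such a copy exists only for an inserted edge or an edge cut by some $X_A$.

Each $X_A$ cuts at most $|\partial_RU|$ edges of $G_R$ inside $U$, since otherwise making it constant on $U$ would improve it. So there are at most $\sigma(U)+2^N|\partial_RU|$ old copies. Now (6) and Theorem 3 give (b).

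**(a)** Combine (4) with Theorem 2(b). By Theorem 2(c) and the argument just given, the failed links add $\tilde O(M/K)$ edges in expectation. The stored cuts take time $M^{1+o(1)}$ to compute.

**(c)** A labeling of $H$ gives a labeling of $\hat G$ of the same cost. Restricting it to $G$ cannot raise the cost, because the edges of $G$ correspond to edge-disjoint paths in $\hat G$.

Conversely, fix an optimal labeling $x$ of the current $G$. It does not depend on the stage's random choices. Extend it to a labeling $y$ of $\hat G$ by giving each hub the majority label of its live ports. Each live port in the minority adds at most 2 to the cost.

By Lemma 2, the number of these ports is at most 8 times the number of live links with differently labeled ends. The path of such a link is intact, so it contains an edge cut by $x$. Theorem 2(d) now gives

$$\mathbb E\,\mathrm{cut}_{\hat G}(y)\le(1+\varepsilon)\,\mathrm{opt}(G). \tag{8}$$

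It remains to make $y$ constant on the merged classes, one part at a time. Let $A$ be the pattern of $y$ on the hubs of $R$. Let $c_R$ count the surviving edges of $G_R$ that $y$ cuts. Relabeling other interiors does not affect $A$ or $c_R$.

*Case 1: $A$ is light.* Replace $y$ by $X_A$ on $I$, and let $S\subseteq I$ be the set whose labels change. Since $X_A$ cuts no ordinary edge, the ordinary edges cut before the replacement are exactly $\partial_{\mathcal O}S$, and none is cut afterwards. At most $\sigma(S)$ other edges are affected. By Lemma 3, the cost rises by at most
$$\sigma(S)-|\partial_{\mathcal O}S|\le4\varepsilon c_R.$$

*Case 2: $A$ is not light.* Let $\tau$ be the sum of $b_R$ over all batches so far. Write $\tau=\tau^++\tau^-$ for its insertions and deletions. By (5), $\tau\le\varepsilon\,\mathrm{val}(A)$. Optimality of $X_A$ gives $c_R\ge\mathrm{val}(A)-\tau^-$, so $\tau\le2\varepsilon c_R$. Replace $y$ by $X_A$ on all of $R^\circ$. The cost rises by at most
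$$\mathrm{val}(A)-c_R+\tau^+\le\tau\le2\varepsilon c_R.$$

The graphs $G_R$ are edge-disjoint, so we obtain a labeling of $H$ of cost at most $(1+4\varepsilon)\,\mathrm{cut}_{\hat G}(y)$. Together with (8), this proves (c). □

## 5 Dynamic MRFs

We chain stages, so that the output of each is the input of the next. Put $n_i=K^{h-i}$, and restart after every $n_0$ changes.

After $u$ changes since a restart, write $u=\sum_{i=1}^hu_in_i$ in base $K$. Split these changes, in order, into batches $1,\dots,h$ of sizes $u_in_i$. Fewer than $n_i$ changes follow batch $i$. The state of the algorithm is the one produced by Fig. 2.

```
start with no stages and with the graph at the last restart
for i = 0, 1, ..., h:                                   {step i}
    if i > 0: pass batch i through all existing stages
    H_i ← the final output graph
    compute a minimum cut of H_i, of value λ_i
    if λ_i ≥ n_i/ε or i = h:
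        V ← λ_i + (number of changes after batch i); stop
    append two new stages
```
*Fig. 2: The dynamic algorithm.*

All memory writes are logged. When a change arrives, let $i$ be the first batch that it alters. We undo steps $i,i+1,\dots$ and resume from step $i$. If the run stopped before step $i$, we only increment $V$. Thus step $i$ is executed only when $n_i$ divides $u$.

*Proof of Theorem 1.* There are at most $2h$ stages, and each has received at most $h$ batches in the current state. In particular, all graphs have $O(m)$ edges.

For the analysis, consider also the run that never stops early. The actual run is a prefix of it. In that run, the input of a stage depends only on the changes and on the random choices of earlier stages. So Theorem 4 applies to each stage, conditionally on the earlier ones.

**Running time.** Count $|E(H_i)|$ as zero if step $i$ is not reached. We claim that
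$$\mathbb E|E(H_i)|=\tilde O(K^2n_i).$$
This holds for $i=0$, since $m\le n_0$.

If step $i$ does not stop, then $\mathrm{opt}(H_i)<n_i/\varepsilon$. By Theorem 4(a) and (c), the two new stages leave $\tilde O(Kn_i)$ edges in expectation. Batch $i+1$ has fewer than $n_i$ changes. By Theorem 4(b), it causes $\tilde O(n_i)$ plain changes at every stage and $\tilde O(Kn_i)$ fresh edges in total, in expectation. Since $Kn_i=K^2n_{i+1}$, the claim follows.

Step $i$ therefore takes expected time $\tilde O(K^7n_i)$, including the time to undo it. It runs at most once per $n_i$ changes. The amortized time is $\tilde O(K^7)=O(m^\delta)$, and the initial run takes $O(m^{1+\delta})$.

**The labeling.** Let $x$ be the lift of the last minimum cut computed, with isolated vertices other than $t$ labeled 0. To read $x_p$, follow $p$ through the stages with one dictionary lookup in each. Every change after batch $i$ raises the energy of $x$ by at most 1, so that energy is at most $V$.

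**Accuracy.** Let $G_i$ be the true graph after batch $i$, and $G$ the current graph. In the run that never stops early, Theorem 4(c) gives
$$\lambda_i\ge\mathrm{opt}(G_i),\qquad \mathbb E\lambda_i\le(1+6\varepsilon)^{2h}\,\mathrm{opt}(G_i).$$
Put $\zeta=2(h+1)\big((1+6\varepsilon)^{2h}-1\big)$. By Markov's inequality and a union bound, with probability at least $1/2$ we have $\lambda_i\le(1+\zeta)\,\mathrm{opt}(G_i)$ for all $i$.

At the step where the actual run stops, at most $\varepsilon\lambda_i$ changes are pending. On this event, therefore,
$$V\le(1+\varepsilon)\lambda_i,\qquad \mathrm{opt}(G)\ge\Big(\frac1{1+\zeta}-\varepsilon\Big)\lambda_i .$$
The resulting ratio tends to 1 as $\varepsilon\to0$, so a smaller constant $\varepsilon$ gives the required accuracy. Finally, run $\lceil10\log_2m\rceil$ independent copies and use the one with the least $V$. □

**Corollary 1.** *Consider labels $0,\dots,\ell$, pairwise terms $w_{pq}|x_p-x_q|$, and nonnegative integer potentials with every $\mathfrak c_p$ convex at all times. Theorem 1 holds for these MRFs, with its time bounds and failure probability multiplied by $\ell$.*

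*Proof.* We use the standard decomposition into level sets. For $a=1,\dots,\ell$, form a binary MRF with the same $w$ and with
$$\mathfrak c^a_p(1)=[\mathfrak c_p(a)-\mathfrak c_p(a-1)]^+,\qquad \mathfrak c^a_p(0)=[\mathfrak c_p(a-1)-\mathfrak c_p(a)]^+ .$$
By convexity, the energy of $x$ equals $\sum_p\min\mathfrak c_p$ plus the binary energies of the labelings $[x_p\ge a]$.

Conversely, given binary labelings $y^a$, put $x_p=\sum_ay^a_p$. This does not increase the pairwise cost, by the triangle inequality. It does not increase the singleton cost, because the increments of $\mathfrak c_p$ are nondecreasing. A unit change causes $O(1)$ unit changes in each binary MRF, so Theorem 1 applies to all of them. □

**Two necessary restrictions.** Under the online matrix-vector conjecture, directed $s$–$t$ reachability cannot be maintained with polynomial preprocessing in $O(m^{1/2-\gamma})$ time per operation, for any fixed $\gamma>0$ [18]. Asymmetric terms $[x_q-x_p]^+$ express non-reachability as zero energy, so no finite factor is possible for them in our time bound. Moreover,
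$$x_q+|x_p-x_q|+(1-x_p)=1+2[x_q-x_p]^+,$$
so the conjecture also excludes exact minimization of (1).

## 6 Conclusions

For binary MRFs of the form (1), on any graph, a frame that differs from its predecessor by $D$ unit changes can be solved within $1+\varepsilon$ in $O(Dm^\delta)$ expected amortized time. The result is asymptotic: the constant $2^N$ is far too large for practice. The algorithm maintains a cut and its approximate value, and does not output a flow. We make no claim for adaptively chosen changes, for large weight changes at unit cost, or for nonconvex multi-label priors.

## Appendix A: Proof of Theorem 2 about portal partitions

Two lemmas are needed. The first finds a portal partition that is cheap for given edge lengths. The second bounds the number of failed links.

**Lemma A.1.** *For every constant $\theta\in(0,1)$ there is a constant $N$ with the following property. Given positive edge lengths $\ell_e$ with sum $\Lambda$, one can draw in expected time $\tilde O(M)$ a portal partition with at most $N$ bundles per part and $\mathbb E|Z|=O(k\sqrt K)$. Each bundle has a radius $r$ and has diameter at most $4r$. Radii are powers of two between $\Omega(\Lambda/(k\sqrt K))$ and $\Lambda/k$. The expected sum, over all ports, of the radius of the port's bundle is at most $\theta\Lambda$.*

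*Proof.* **Scales.** Let $J=\lfloor(\log_2K)/4\rfloor$, and let $r_0$ be the largest power of two not exceeding $\theta\Lambda/(8k)$. Choose $i,i'$ independently and uniformly from $\{0,\dots,J-1\}$, and put
$$r=r_02^{-i},\qquad r'=r_02^{-J-i'}.$$

There are $O(m)$ vertices and $J=\Omega(\log m)$. By telescoping over the $J$ scales, every vertex $v$, real $c>0$ and integer $d\ge1$ satisfy

$$\mathbb E\ln\frac{|B(v,2^dcr)|}{|B(v,cr)|}\le C_0\,d, \tag{9}$$

where $C_0$ depends only on $h$. The same holds for $r'$.

Let $Q\ge2$ be a power of two, to be fixed below. Draw a *coarse* partition at scale $Qr$ and, independently, a *fine* partition at scale $r'$. By (2) and (9), each of them, with its scale $\rho$, satisfies

$$\mathbb E\big[\rho\cdot\mathbf 1(e\text{ is separated})\big]\le C_1\ell_e. \tag{10}$$

Here $C_1$ depends only on $h$, and in particular not on $Q$.

**Centers.** Take a new random order of the vertices. Call $c$ a *center* if fewer than $N$ vertices of $B(c,8Qr)$ precede it. A set of diameter at most $8Qr$ contains at most $N$ centers, as one sees by considering the last of them.

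Fix $v$ and let $g=|B(v,16Qr)|/|B(v,r)|$. If one of the first $N$ vertices of $B(v,16Qr)$ lies in $B(v,r)$, then it is a center. Given $r$, this fails with probability at most $(1-1/g)^N\le g/N$. Split according to whether $g>\sqrt N$, and apply Markov's inequality to (9):

$$\Pr[\text{no center within }r\text{ of }v]\le\eta:=\frac{2C_0\log_2(16Q)}{\ln N}+\frac1{\sqrt N}. \tag{11}$$

**Parts and bundles.** Choose $\beta\in[r,2r]$ uniformly. A vertex is *inner* if it has a center within distance $\beta$, and *outer* otherwise. There are two kinds of parts:

- The inner vertices of a coarse cell. Their ports are bundled by nearest center, with radius $r$. The centers used form a set of diameter at most $4Qr+4r\le8Qr$, so there are at most $N$ bundles.
- The outer vertices of a fine cell. Their ports form one bundle, with radius $r'$.

The diameter bounds follow directly.

**Sum of radii.** Marked edges contribute at most $2kr_0\le\theta\Lambda/4$. An unmarked edge $e$ enters $Z$ in one of three ways:

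1. Both ends are inner, and the coarse partition separates them. By (10), the expected contribution is at most $2C_1\ell_e/Q$.
2. Exactly one end is inner. Then some end has no center within $r$. Given $r$ and the centers, $\beta$ separates the ends with probability at most $\ell_e/r$. By (11), the expected contribution is at most $4\eta\ell_e$.
3. Both ends are outer, and the fine partition separates them. Being outer is independent of $r'$ and of the fine partition. The expected contribution is at most $2\eta C_1\ell_e$.

Choose first $Q$ and then $N$ so that each contribution is at most $\theta\ell_e/4$.

**Size and time.** All scales are at least $r_0/\sqrt K$. The same three cases therefore give
$$\mathbb E|Z|\le k+O(\Lambda\sqrt K/r_0)=O(k\sqrt K).$$

Centers are computed by pruned Dijkstra searches [8, 9]. Search from the vertices in their random order, and let each vertex remember its $N$ smallest distances so far. A search does not continue through a vertex whose list it does not improve. The $i$-th search improves a given list with probability at most $N/i$, so the expected time is $\tilde O(M)$. The same procedure with $N=1$ computes both partitions. One further search finds the nearest centers. □

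The next lemma is the sparsity bound for parallel greedy graphs [2, 15]. We include its proof in the form needed here.

**Lemma A.2.** *Let a pseudometric on $n$ points be nondecreasing in time. For each round $i$, let $F_i$ be a matching whose pairs are at distance at most $4r$ at the start of the round and more than $8hr$ at its end. Then $\sum_i|F_i|\le(h+1)n^{1+1/h}$.*

*Proof.* Call a walk along these pairs *increasing* if its rounds strictly increase. We claim that at most one increasing walk of $h$ steps has a given start and end.

Suppose there are two, and remove their common prefix. Their first pairs share a point, so they belong to different rounds. Let $e\in F_i$ be the earlier pair. All other pairs on the two walks belong to later rounds, so each has distance at most $4r$ at the end of round $i$. They join the ends of $e$ in fewer than $2h$ steps, a contradiction.

Now keep each pair independently with probability $p=n^{-1/h}$. By the claim, at most $n^2p^h=n$ increasing walks of $h$ steps survive in expectation. Put a token on every point, and swap tokens along the kept pairs round by round. A token that moves $d$ times traces at least $d-h$ such walks, and different tokens trace different walks. Hence $2p\sum_i|F_i|-hn\le n$. □

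*Proof of Theorem 2.* Put
$$W=K^3,\qquad \theta'=\varepsilon/48,\qquad T=\lceil W\log_2(4M)/\theta'\rceil.$$
We perform $T$ rounds. Let $z_e$ count the paths routed through $e$ so far, and set
$$\ell_e=2^{\lceil z_e/W\rceil}+\phi,\qquad \Omega=\sum_e2^{z_e/W}.$$
The number $\phi$ is reset to $\lceil M^{-1}\sum_e2^{\lceil z_e/W\rceil}\rceil$ at the start of each round. Lengths never decrease. At the start of a round their sum $\Lambda$ is at most $5\Omega$, and each length is at least $\Lambda/(2M)$.

In a round, repeat Lemma A.1 until $|Z|$ and the sum of radii are both within three times their stated bounds. Each trial succeeds with probability at least $1/3$. Initialize the distance structure of sec. 2, and process the links one at a time.

A link of radius $r$ fails if the estimated distance between its ends exceeds $8har$. Otherwise, obtain a walk of length at most $8ha^2r$ and shorten it to a path. Then update $z$ and the lengths along that path.

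The output is the partition, paths and failed links of one uniformly random round. Properties (a) and (b) hold in every round.

**Property (d).** Since $2^{1/W}-1\le1/W$, routing a path raises $\Omega$ by at most its current length divided by $W$. In one round, $\Omega$ thus rises by at most $8ha^2\Delta\cdot3\theta\Lambda/W$. For a small enough constant $\theta$, this is at most $\theta'/W$ times its value at the start of the round. Therefore, throughout,
$$\Omega\le Me^{\theta'T/W}\le(4M)^3 .$$
The lengths are polynomially bounded, as the distance structure requires. Also,
$$z_e\le3W\log_2(4M)\le3\theta'T=\varepsilon T/16.$$
Averaging over the rounds gives (d).

**Property (c).** Split the links of each round into $2\Delta$ matchings on the $2M$ edge ends of $G$. A failed link of radius $r$ has its ends within distance $4r$ at the start of its round, and farther than $8hr$ apart at the end. There are $O(\log m)$ possible radii.

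Apply Lemma A.2 to each radius and each matching index. The total number of failures is $\tilde O(M^{1+1/h})=\tilde O(KM)$. Dividing by $T\ge K^3$ gives (c).

**Time.** A returned walk has length $O(\Lambda/k)$, so it has $O(M/k)=O(K)$ edges. Each edge costs $O(K)$ time in the distance structure. A round has $O(M)$ links, and there are $\tilde O(K^3)$ rounds. The total is $\tilde O(K^5M)$. □

## Appendix B: Proof of Theorem 3 about restoring the flow

Define the *violation* of (7) by
$$\mu=\sum_{v\in I}\big[q\sigma(v)-\mathrm{out}(v)-j\deg(v)\big]^+ .$$
All capacities in (7) are at most $2q$. An edge that ceases to be ordinary loses its flow and adds a charge. It therefore raises $\mu$ by at most $3q$ at each end. An inserted edge raises $\mu$ by at most $q$ at each end.

**Lemma B.1.** *Suppose that the capacity bounds in (7) hold, $j<L$, and the violation is $\mu>0$. In time $O(q^2\mu)$ one can raise $j$ by 1, change $f$ within the new capacities, and remove a set $U$ from $I$, so that the violation becomes at most $\mu/2$. Moreover,*
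$$\mathrm{vol}(U)\le\mu,\qquad |\partial_{\mathcal O}U|+\sigma(U)=O(\mu/K).$$

*Proof.* Let $j_0$ be the old counter, and put
$$\xi(v)=q\sigma(v)-\mathrm{out}(v)-j_0\deg(v).$$
After $j$ is raised, every edge has $2K$ more capacity. A vertex then violates (7) exactly when $\xi(v)>\deg(v)$.

Run push-relabel [14] with all heights initially 0 and capped at $8q$. Poles stay at height 0 and absorb any amount. A violating vertex below the cap pushes one unit along a residual ordinary edge to a lower neighbor, or rises by one if it has no such edge. As usual, a residual edge descends at most one level. At termination, all violating vertices have height $8q$.

**Volume and time.** Pushes do not increase $\sum_v[\xi(v)]^+$, which starts at $\mu$. A vertex that has risen keeps $\xi(v)\ge\deg(v)$. The risen vertices therefore have volume at most $\mu$. With current-edge pointers, scanning their edges takes time $O(q\mu)$.

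Each push lowers $\sum_v[\xi(v)]^+\,\mathrm{height}(v)$ by at least 1. A rise of $v$ increases this sum by $\xi(v)$, which exceeds its initial value by at most $4q\deg(v)$. So there are $O(q^2\mu)$ pushes.

**The set $U$.** For some $i\in\{1,\dots,8q\}$, at most $\mu/(8q)$ ordinary edges join heights $i$ and $i-1$. Call these edges *exceptional*, and let $U$ be the set of vertices of height at least $i$. It contains all violating vertices.

Every other edge of $\partial_{\mathcal O}U$ is saturated outward, so its outward flow has grown by at least $2K$. The net outflow of $U$ has grown by at most $\mu$, since $\xi$ is still positive on $U$. The flow on an exceptional edge has changed by at most $4q$. Hence
$$|\partial_{\mathcal O}U|\le\frac{\mu+\mu/2}{2K}+\frac{\mu}{8q}=O(\mu/K).$$
Summing the initial values of $\xi$ over $U$ gives
$$q\sigma(U)\le\mu+2q|\partial_{\mathcal O}U|+L\,\mathrm{vol}(U).$$
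Since $q\ge2KL$, it follows that $\sigma(U)=O(\mu/K)$.

**The new violation.** Remove $U$ from $I$. A saturated edge brought at least $q$ units to its end outside $U$. Discarding this inflow pays for the new charge there. Only exceptional edges create violation, and they create at most $3q\cdot\mu/(8q)<\mu/2$. □

*Proof of Theorem 3.* The $b$ changes create a violation $\mu=O(qb)$, which is at most $m^3$. The violation is an integer, so at most $4\lceil\log_2m\rceil$ applications of Lemma B.1 reduce it to zero. Over $h+1$ batches, the counter therefore never exceeds $L$. The bounds of the lemma sum geometrically, and $q=\tilde O(K)$. This gives the stated time, volume and boundary bounds. □
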